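\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diam}{diam}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\AUC}{\mathrm{AUC}}

\title{Population limits and ranking thresholds for the local outlier factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the large-sample behavior of the local outlier factor computed with \(k\) neighbors from \(n\) independent observations with density \(f\) on \(\R^d\). When \(k\to\infty\) and \(k/n\to0\), the score at a smooth point equals one, plus a population term of order \((k/n)^{2/d}\), plus Gaussian noise of order \(k^{-1/2}\). The population term has the sign of the Laplacian of \(f^{2+1/d}\), and the noise variance is free of \(f\). Rankings inside the support therefore have a threshold at \(k\asymp n^{4/(d+4)}\). Below it, the area under the ROC curve tends to \(\tfrac12\). Above it, the ranking is consistent for a Gaussian law exactly when the law is isotropic, and it can place a cluster ahead of sparse background noise. No dilation-invariant score is informative with \(o(n^{2/(d+2)})\) neighbors, and this rate is sharp. For fixed \(k\) and a class of laws containing all finite Gaussian mixtures, the largest training score has a Fr\'echet limit, and the observation attaining it is asymptotically an ordinary draw from \(f\).
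\end{abstract}

\section{Introduction}

The local outlier factor (LOF) compares the distances around an observation with the distances around its \(k\) nearest neighbors \citep{breunig2000}. It is a standard anomaly detector and the model for a large family of local scores \citep{schubert2014}. Scores that use the neighbor distances directly have statistical guarantees \citep{zhao2009,gu2019}. For LOF there are deterministic bounds \citep{breunig2000}, an interpretation through density ratios and intrinsic dimension \citep{anderberg2024}, and extensive experiments on the choice of \(k\) \citep{campos2016}. To our knowledge, it has remained open which population quantity orders the scores, how large \(k\) must be for that order to appear, and whether the ranking is consistent. The obstacle is that the density cancels from the ratio, so the ranking is decided by terms that a consistency proof for density estimation discards. We answer these questions for \(k=o(n)\).

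Our approach comes from the analysis of one-dimensional isolation trees by \citet{jain2026}. They keep the random spacings near a query, obtain a density-free variance constant by integrating the squared effect of one added observation, and compare this fluctuation with the population difference between two scores. For LOF both quantities vanish as \(k\) grows, and their ratio gives a threshold. For fixed \(k\), adding a tight group of \(k+1\) points to the local Poisson process describes the largest scores.

\begin{itemize}
\item Theorem~\ref{thm:expansion} identifies the population term and the limiting variance of LOF. Corollary~\ref{cor:manifold} extends both to data on a submanifold.
\item Theorem~\ref{thm:rank} gives the limiting ranking below, at and above \(k\asymp n^{4/(d+4)}\). Corollary~\ref{cor:examples} decides consistency for Gaussian laws and gives an easy detection problem on which every \(k=o(n)\) fails.
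\item Theorem~\ref{thm:barrier} proves the sharp threshold \(n^{2/(d+2)}\) for the class of all dilation-invariant neighbor scores.
\item Theorem~\ref{thm:max} gives the joint limit of the largest training score and its location for fixed \(k\).
\end{itemize}

\section{Score conventions and finite-sample bounds}
\label{sec:model}

Balls \(B(x,u)\) are closed and Euclidean, and \(v_d\) is the volume of the unit ball. Let \(S\subset\R^d\) be locally finite with more than \(k\) points. For \(x\in\R^d\), let \(N(x)\) consist of the \(k\) points of \(S\setminus\{x\}\) nearest to \(x\), and let \(r(x)\) be the largest of their distances from \(x\). Ties, broken by any fixed rule, play no role below. The mean reachability distance and the score of \citet{breunig2000} are
\[
 \rho(x)=\frac1k\sum_{y\in N(x)}\max\{r(y),|x-y|\},\qquad
 L(x;S)=\frac1k\sum_{y\in N(x)}\frac{\rho(x)}{\rho(y)}.
\]
Large scores indicate anomalies. A common translation or dilation of \(x\) and \(S\) leaves the score unchanged.

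Let \(R(x)\) be the radius of the smallest ball about \(x\) that holds \(k+1\) points of \(S\). This function is 1-Lipschitz, dominates \(r\), equals \(r\) on \(S\), and cannot increase when points are added. Three successive neighbor steps from \(x\) thus stay within distances \(R(x)\), \(3R(x)\) and \(7R(x)\) of \(x\). Hence
\begin{equation}
 L(x;S)\ \text{is determined by}\ S\cap B(x,7R(x)).
 \label{eq:local}
\end{equation}
For \(y\in S\) and \(z\in N(y)\), the Lipschitz property gives \(r(y)\le r(z)+|y-z|\) and \(r(z)\le2r(y)\). Therefore
\begin{equation}
 r(y)/2\le\rho(y)\le2r(y),\qquad y\in S.
 \label{eq:compare}
\end{equation}

Let \(S_n=\{X_1,\ldots,X_n\}\) be an iid sample from a law \(P\) with density \(f\), and let \(k=k_n\) be deterministic. Given finitely many distinct queries, \(L_n(x)\) denotes the \emph{held-out} score \(L(x;S_n)\). The \emph{inserted} scores are computed after adding all the queries to \(S_n\), and they describe the scores of training points. A point is \emph{regular} if \(f\) is positive and \(C^2\) in a neighborhood of it. Put \(\ell_n(x)=(nf(x))^{-1/d}\), and let \(\Pi\) be a unit-rate Poisson process on \(\R^d\). The next lemma is a form of the standard local approximation of \citet{penrose2003}.

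\begin{lemma}
\label{lem:poisson}
Let \(x_1,\ldots,x_J\) be distinct Lebesgue points of \(f\) with \(f(x_j)>0\). For every \(A\), the restrictions of \((S_n-x_j)/\ell_n(x_j)\) to \(B(0,A)\) converge jointly in total variation to independent copies of \(\Pi\cap B(0,A)\). For fixed \(k\), the held-out scores converge jointly in total variation to independent copies of \(L(0;\Pi)\), and the inserted scores to independent copies of \(L(0;\Pi\cup\{0\})\).
\end{lemma}

\begin{proof}
The \(J\) windows are eventually disjoint and have total probability \(p=O(1/n)\). Replacing the binomial count in their union by a Poisson count costs at most \(np^2\) in total variation. The distance between two Poisson processes is at most the \(L^1\) distance between their intensities. Here that is \(\sum_j\int_{B(0,A)}|f(x_j+\ell_n(x_j)t)/f(x_j)-1|\,dt\), which tends to zero at Lebesgue points. When two windows coincide, \eqref{eq:local} shows that the scores coincide if the Poisson configuration has \(7R(0)\le A\). The probability of this condition tends to one as \(A\to\infty\).
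\end{proof}

\section{Population scores and their fluctuations}
\label{sec:expansion}

Let \(K\) be the uniform density on the unit ball and \(K^{*j}\) its \(j\)-fold convolution. Define
\[
 \Psi=\frac{v_d}{d}\bigl(K^{*3}-K^{*2}\bigr),\qquad
 \sigma_d^2=\frac1{v_d}\int_{\R^d}\Psi(t)^2\,dt .
\]
The constant is positive because \(\Psi(t)>0\) for \(2<|t|<3\).

\begin{theorem}
\label{thm:expansion}
Suppose \(k\to\infty\) and \(k/n\to0\). For a regular point \(x\) define
\[
 \Lambda(x)=\frac{1}{2d(d+2)\,(v_df(x))^{2/d}}
 \left(\frac{\Delta f(x)}{f(x)}+\frac{d+1}{d}\,\frac{|\nabla f(x)|^2}{f(x)^2}\right).
\]
Then
\begin{equation}
 L_n(x)=1+(k/n)^{2/d}\Lambda(x)+k^{-1/2}Z_n(x)+o_P\bigl((k/n)^{2/d}+k^{-1/2}\bigr),
 \label{eq:expansion}
\end{equation}
where the variables \(Z_n(x)\) at finitely many distinct regular points converge jointly in law to independent \(\mathcal N(0,\sigma_d^2)\) variables. The inserted scores have the same expansion.
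\end{theorem}

\subsection{Counts near the query}

Fix a regular \(x\) and put
\[
 h=\Bigl(\frac{k}{nv_df(x)}\Bigr)^{1/d},\qquad \eta=h^2+k^{-1/2},\qquad
 a=\frac{\nabla f(x)}{f(x)},\qquad H=\frac{\nabla^2f(x)}{f(x)}.
\]
We compute the score at the origin from the points \(T_i=(X_i-x)/h\), so \(r\), \(\rho\) and \(N\) now refer to these coordinates. A \emph{site} is the origin or one of the \(T_i\). Let \(\hat\nu\) give mass \(1/k\) to each \(T_i\), and also to the origin in the inserted case. The mean of \(k^{-1}\sum_i\delta_{T_i}\) is a measure \(\nu\) with density
\begin{equation}
 \frac{f(x+ht)}{v_df(x)}=\frac1{v_d}\Bigl(1+h\,a\cdot t+\frac{h^2}{2}t^\top Ht+o(h^2)\Bigr),
 \label{eq:density}
\end{equation}
uniformly on bounded sets. Write \(W=\hat\nu-\nu\). Let \(\mathcal C\) consist of the subsets of \(B(0,8)\) cut out by Boolean combinations of at most \(2d+3\) polynomial inequalities of degree at most two. This class has finite VC dimension.

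\begin{lemma}
\label{lem:counts}
We have \(\sup_{D\in\mathcal C}|W(D)|=O_P(k^{-1/2})\). If \(\delta_n\to0\) in probability, then
\[
 W(B(t,u))-W(B(t',1))=o_P(k^{-1/2})
\]
uniformly over \(|t|,|t'|\le5\) and \(|t-t'|+|u-1|\le\delta_n\).
\end{lemma}

\begin{proof}
We use the following maximal inequality \citep[Corollary 5.1]{cck2014}. If \(\mathcal D\) is a VC class of subsets of a set \(B\), and \(P(D)\le\delta P(B)\) for all \(D\in\mathcal D\) and some \(0<\delta\le1\), then
\[
 \E\sup_{D\in\mathcal D}\bigl|\#\{i\le n:X_i\in D\}-nP(D)\bigr|
 \le C\Bigl(\sqrt{n\delta P(B)\log(2/\delta)}+\log(2/\delta)\Bigr),
\]
where \(C\) depends only on the VC dimension. Our classes have finite-dimensional Borel parametrizations, so the usual measurability requirement causes no difficulty. Take \(B=B(x,8h)\), for which \(nP(B)\asymp k\). The choice \(\delta=1\) gives the first claim. The set differences of two balls whose parameters differ by at most \(\delta\) have \(\nu\)-mass \(O(\delta)\). The expected supremum of \(\sqrt k\,|W|\) over these differences is therefore \(O(\sqrt{\delta\log(2/\delta)})+o(1)\) as \(n\to\infty\). Letting \(\delta\downarrow0\) gives the second claim. An inserted query changes \(W\) by only \(1/k\).
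\end{proof}

Suppose that \(|\phi|\le M\) on a ball \(B\subset B(0,8)\), and that the sets \(B\cap\{\pm\phi>w\}\) lie in \(\mathcal C\) for all \(w>0\). Integration over \(w\) gives
\begin{equation}
 \Bigl|\int_B\phi\,dW\Bigr|\le2M\sup_{D\in\mathcal C}|W(D)|.
 \label{eq:layer}
\end{equation}

\subsection{Neighbor radii and neighbor averages}

Define a quadratic polynomial and a random field by
\[
 q(t)=\frac{d+1}{2d^2}(a\cdot t)^2-\frac1{2d}\Bigl(t^\top Ht+\frac{\tr H}{d+2}\Bigr),\qquad
 \zeta(t)=h^2q(t)-\frac1dW(B(t,1)).
\]
Call a sequence of random fields \(\phi\) \emph{tame} if, uniformly on \(B(0,4)\), it is \(O_P(\eta)\) and its increments over distances at most \(\delta_n\) are \(o_P(\eta)\) whenever \(\delta_n\to0\). By Lemma~\ref{lem:counts}, \(\zeta\) has these properties on \(B(0,5)\). Thus \(\zeta\) and \(K*\zeta\) are tame.

\begin{lemma}
\label{lem:radius}
Uniformly over sites with \(|t|\le4\),
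\[
 r(t)=1-\frac hd\,a\cdot t+\zeta(t)+o_P(\eta).
\]
\end{lemma}

\begin{proof}
The covariance matrix of \(K\) is \(I/(d+2)\). Integrating \eqref{eq:density} gives, uniformly for \(|t|\le4\) and \(\tfrac12\le u\le2\),
\begin{equation}
 \nu(B(t,u))=u^d\Bigl(1+h\,a\cdot t+\frac{h^2}{2}\Bigl(t^\top Ht+u^2\frac{\tr H}{d+2}\Bigr)+o(h^2)\Bigr).
 \label{eq:mass}
\end{equation}
By Lemma~\ref{lem:counts}, \(\hat\nu(B(t,u))=u^d+o_P(1)\) uniformly in this range. At a site, the ball \(B(t,r(t))\) holds \(k\) or \(k+1\) points. It follows that \(r(t)=1+o_P(1)\) uniformly, and the second part of Lemma~\ref{lem:counts} then gives
\[
 \nu(B(t,r(t)))=1-W(B(t,1))+o_P(k^{-1/2}).
\]
Substitute \eqref{eq:mass} and solve for \(r(t)\), using \((1+z)^{-1/d}=1-z/d+(d+1)z^2/(2d^2)+O(|z|^3)\). The discarded terms of orders \(h^3\), \(hk^{-1/2}\) and \(1/k\) are \(o(\eta)\).
\end{proof}

Write \(\langle\phi\rangle_t=k^{-1}\sum_{s\in N(t)}\phi(s)\). At a site this differs from \(\int_{B(t,r(t))}\phi\,d\hat\nu\) by at most \(|\phi(t)|/k\). The next lemma allows \(\phi\) to depend on the points being averaged.

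\begin{lemma}
\label{lem:average}
The following statements hold uniformly over sites with \(|t|\le2\).
\begin{enumerate}
\item[(a)] If \(\delta_n\to0\) in probability, the fraction of \(s\in N(t)\) with \(|s-t|\ge1-\delta_n\) is \(o_P(1)\).
\item[(b)] If \(\phi\) is tame, then \(\langle\phi\rangle_t=K*\phi(t)+o_P(\eta)\).
\item[(c)] \(h\langle a\cdot s\rangle_t=h\,a\cdot t+h^2|a|^2/(d+2)+o_P(\eta)\).
\end{enumerate}
\end{lemma}

\begin{proof}
The neighbors in (a) lie in an annulus whose radii tend to one. Its \(\nu\)-mass vanishes, and Lemma~\ref{lem:counts} controls its \(W\)-mass.

For (b), partition \(B(0,4)\) by a grid of side \(k^{-1/(4d)}\). There are \(O(k^{1/4})\) cells. Replacing \(\phi\) on each cell by one of its values there changes both averages by \(o_P(\eta)\). The sum of \(|W(D\cap B(t,r(t)))|\) over the cells \(D\) is \(O_P(k^{-1/4})\). By \eqref{eq:density} and Lemma~\ref{lem:radius}, the restriction of \(\nu\) to \(B(t,r(t))\) is within \(o_P(1)\) in total variation of the uniform law on \(B(t,1)\). Both errors multiply a step function of size \(O_P(\eta)\).

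For (c), integrate \(a\cdot(s-t)\) over \(B(t,r(t))\). The \(W\)-integral is \(O_P(k^{-1/2})\) by \eqref{eq:layer}. By symmetry and \eqref{eq:density}, the \(\nu\)-integral is \(h|a|^2r(t)^{d+2}/(d+2)+O_P(h^2)\). Multiplication by \(h\) gives the claim.
\end{proof}

\subsection{The reachability maximum}

The maximum in the definition of \(\rho\) contributes at the same order as the population term. Its leading contribution is the same at all nearby sites, and so cancels from the score.

\begin{lemma}
\label{lem:reach}
Uniformly over sites with \(|t|\le2\),
\[
 \rho(t)=1-\frac hd\,a\cdot t+K*\zeta(t)+h^2|a|^2\Bigl(\frac1{4d^2}-\frac1{d(d+2)}\Bigr)+o_P(\eta).
\]
\end{lemma}

\begin{proof}
Write \(\rho(t)=\langle r\rangle_t+\langle(|s-t|-r(s))_+\rangle_t\). By Lemmas~\ref{lem:radius} and \ref{lem:average}, the first average gives every displayed term except \(h^2|a|^2/(4d^2)\). For the second, put
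\[
 \phi_t(s)=\Bigl(|s-t|-r(t)+\frac hd\,a\cdot(s-t)\Bigr)_+ .
\]
By Lemma~\ref{lem:radius}, \(\phi_t(s)\) and \((|s-t|-r(s))_+\) differ by \(O_P(\eta)\) on \(N(t)\), and both vanish unless \(|s-t|\ge1-o_P(1)\). Their averages differ by \(o_P(\eta)\) by Lemma~\ref{lem:average}(a). On \(B(t,r(t))\) we have \(0\le\phi_t\le h|a|r(t)/d\), and the superlevel sets of \(\phi_t\) lie in \(\mathcal C\). Thus \eqref{eq:layer} gives
\[
 \langle\phi_t\rangle_t=\int_{B(t,r(t))}\phi_t\,d\nu+O_P(hk^{-1/2}).
\]
Use polar coordinates \(s=t+u\omega\) and put \(\beta=h\,a\cdot\omega/d\). On a ray with \(\beta\le0\) the integrand vanishes. On a ray with \(\beta>0\) it is supported on \(r(t)/(1+\beta)\le u\le r(t)\), and
\[
 \int_0^{r(t)}\bigl(u(1+\beta)-r(t)\bigr)_+\,du=\frac{r(t)^2\beta^2}{2(1+\beta)}.
\]
On this interval the Jacobian is \(1+o_P(1)\) and the density of \(\nu\) is \((1+o(1))/v_d\). The unit sphere has area \(dv_d\), and the mean of \((a\cdot\omega)_+^2\) over it is \(|a|^2/(2d)\). The \(\nu\)-integral is therefore \(h^2|a|^2/(4d^2)+o_P(h^2)\).
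\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:expansion}]
By Lemma~\ref{lem:reach}, uniformly over \(s\in N(0)\),
\[
 \frac{\rho(0)}{\rho(s)}=1+\frac hd\,a\cdot s+\frac{h^2}{d^2}(a\cdot s)^2+K*\zeta(0)-K*\zeta(s)+o_P(\eta).
\]
Apply Lemma~\ref{lem:average}(c) to the linear term and Lemma~\ref{lem:average}(b) to the tame terms. This yields
\begin{equation}
 L_n(x)=1+\frac{(d+1)h^2|a|^2}{d^2(d+2)}+(K-K^{*2})*\zeta(0)+o_P(\eta).
 \label{eq:assembled}
\end{equation}
Convolution with \(K\) adds the constant \(\Delta q/(2(d+2))\) to \(q\), and \(\Delta q=(d+1)|a|^2/d^2-\tr H/d\). Also \(W(B(t,1))=v_d\int K(t-s)\,dW(s)\). Hence \eqref{eq:assembled} becomes
\[
 L_n(x)=1+\frac{h^2}{2d(d+2)}\Bigl(\tr H+\frac{d+1}{d}|a|^2\Bigr)+\int\Psi\,dW+o_P(\eta).
\]
Thus \(\Psi(t)/k\) is the first-order effect of an observation at \(x+ht\), and \eqref{eq:expansion} holds with
\[
 Z_n(x)=k^{-1/2}\sum_{i=1}^n\bigl(\Psi(T_i)-\E\Psi(T_i)\bigr).
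\]
Its variance is \(\int\Psi^2d\nu-(k/n)(\int\Psi\,d\nu)^2\), which tends to \(\sigma_d^2\). For distinct queries the profiles eventually have disjoint supports, so the covariances are \(O(k/n)\). The summands are bounded by a constant times \(k^{-1/2}\), and the Lindeberg theorem gives the joint limit.
\end{proof}

\subsection{Comparison with Breunig et al.}

\citet{breunig2000} bound the score of a point deep in a cluster in terms of the ratio of the extreme reachability distances, and conclude that it is close to one. From experiments they recommend \(k\ge10\) to suppress statistical fluctuations. Theorem~\ref{thm:expansion} identifies the deviation from one. Its systematic part is positive exactly where \(\Delta(f^{2+1/d})>0\). It is unchanged when a cluster is dilated, which makes precise the sense in which LOF is local.

A small fluctuation can still dominate this term. In one dimension the values of \(K^{*4},K^{*5},K^{*6}\) at zero give \(\sigma_1^2=2(\tfrac13-\tfrac{115}{192}+\tfrac{11}{40})=\tfrac3{160}\). For standard normal data with \(n=10^4\) and \(k=20\), the leading terms of \eqref{eq:expansion} at \(x=2\) are a shift of about \(0.0006\) and noise with standard deviation about \(0.03\).

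The two orders in \eqref{eq:expansion} are those of the bias and standard deviation of the nearest-neighbor density estimate \citep{mack1979}. The function \(\Lambda\) can be anticipated by applying the limiting nearest-neighbor graph Laplacian \citep{ting2010} to \(f^{1/d}\). That limit concerns a fixed smooth function. LOF averages an estimate built from the same points, whose error is at least as large as the population term. Lemmas~\ref{lem:average} and \ref{lem:reach} account for this error.

\begin{corollary}[Data on a submanifold]
\label{cor:manifold}
Let \(f\) be a density with respect to volume on a smooth compact \(d\)-dimensional submanifold of a Euclidean space, without boundary, and compute LOF with ambient distances. Then Theorem~\ref{thm:expansion} holds with the same \(\sigma_d\), and with the Riemannian gradient and the Laplace--Beltrami operator in \(\Lambda\).
\end{corollary}

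\begin{proof}
Near \(x\), take as coordinates the orthogonal projection onto the tangent space, divided by \(h\). On bounded sets the rescaled ambient distance is \(|s-t|(1+O(h^2))\) and the volume element is \(1+O(h^2)\). An ambient ball and the corresponding coordinate ball thus differ by a set of \(\nu\)-mass \(O(h^2)\). The coordinates are affine functions on the ambient space, so the proof of Lemma~\ref{lem:counts} covers both kinds of ball and their differences. In Lemmas~\ref{lem:average} and \ref{lem:reach}, each new \(O(h^2)\) error in an expansion multiplies a quantity of order \(h\), a tame field, or the mass of a thin annulus. These errors are \(o_P(\eta)\).

Only \eqref{eq:mass} is needed to second order. In tangent coordinates at a center \(y\), the ambient ball of radius \(\epsilon\) has radial function \(\epsilon-\epsilon^3|\mathrm{II}_y(\omega,\omega)|^2/8+O(\epsilon^4)\), where \(\mathrm{II}\) is the second fundamental form. On this ball the volume element is one plus a quadratic form plus \(O(\epsilon^3)\). Its probability is therefore \(v_d\epsilon^d(f(y)+c(y)\epsilon^2+o(\epsilon^2))\), uniformly for \(y\) near \(x\), with \(c\) continuous. Hence \eqref{eq:mass} holds for ambient balls with another constant in place of \(\tr H/(d+2)\). This changes the constant term of \(q\), which does not enter \eqref{eq:assembled}. Finally, the metric is Euclidean to first order at \(x\), so \(|a|\) and \(\tr H\) equal their Riemannian counterparts.
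\end{proof}

\section{Rankings inside the support}
\label{sec:rank}

Let \(\chi(u)\) equal \(1\), \(\tfrac12\) or \(0\) as \(u\) is positive, zero or negative. Let a normal test point \(X\) and an anomalous test point \(Y\) be independent of each other and of \(S_n\), with laws absolutely continuous with respect to \(P\). This is automatic when \(P\) is a mixture of the two laws. The area under the ROC curve is
\[
 \AUC_n=\E\bigl[\chi(L_n(Y)-L_n(X))\mid S_n\bigr].
\]

Queries outside the closed support are easy to detect whenever \(k/n\to0\). Indeed \(R\to0\) almost surely at each support point, and hence uniformly on compact parts of the support. For an exterior query \(y\), the neighbors stay in a compact set and \(\rho(y)\) is at least the distance to the support. Equation~\eqref{eq:compare} then gives \(L_n(y)\to\infty\).

\subsection{The threshold and fixed-query comparisons}

\begin{theorem}
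\label{thm:rank}
Suppose that \(P\)-almost every point is regular, that \(k/n\to0\), and that
\[
 \tau_n=\sqrt k\,(k/n)^{2/d}=\bigl(k/n^{4/(d+4)}\bigr)^{(d+4)/(2d)}\longrightarrow\tau\in[0,\infty].
\]
Let \(\Phi\) be the standard normal distribution function. For distinct regular points \(x,y\), with \(\Lambda(x)\ne\Lambda(y)\) if \(\tau=\infty\),
\begin{equation}
 \E\chi(L_n(y)-L_n(x))\longrightarrow p_\tau(x,y)
 =\Phi\Bigl(\frac{\tau(\Lambda(y)-\Lambda(x))}{\sqrt2\,\sigma_d}\Bigr).
 \label{eq:pair}
\end{equation}
Moreover \(\AUC_n\to\E p_\tau(X,Y)\) in probability, provided that \(\Lambda(X)\ne\Lambda(Y)\) almost surely if \(\tau=\infty\). In particular \(\AUC_n\to\tfrac12\) whenever \(k=o(n^{4/(d+4)})\). For bounded \(k\), this last conclusion holds for every density \(f\).
\end{theorem}

\begin{proof}
It suffices to treat subsequences on which \(k\) is constant or tends to infinity. If \(k\) is constant then \(\tau=0\). By Lemma~\ref{lem:poisson} the two scores converge in total variation to an iid pair. For such a pair the mean of \(\chi\) is \(\tfrac12\), even if the common law has atoms. This uses only that \(x,y\) are Lebesgue points of positive density, which holds \(P\)-almost everywhere for every \(f\).

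If \(k\to\infty\) and \(\tau<\infty\), Theorem~\ref{thm:expansion} shows that \(\sqrt k(L_n(y)-L_n(x))\) has a normal limit with mean \(\tau(\Lambda(y)-\Lambda(x))\) and variance \(2\sigma_d^2\). If \(\tau=\infty\), then \((n/k)^{2/d}(L_n(y)-L_n(x))\to\Lambda(y)-\Lambda(x)\) in probability. This proves \eqref{eq:pair}.

In each case the joint limit at four distinct queries shows that the mean of a product of two comparisons tends to \(p_\tau(x,y)p_\tau(x',y')\). Integrate over one and over two independent copies of \((X,Y)\). By dominated convergence, the first two moments of \(\AUC_n\) tend to \(\E p_\tau(X,Y)\) and its square.
\end{proof}

The same limit holds for the empirical AUC of the training scores in an iid labeled sample with both classes of positive probability, where \(X\) and \(Y\) follow the two class laws. Conditioning on two or four observations expresses the first two moments of the comparison count through inserted scores, and the proof applies to these unchanged.

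Anomalies are commonly defined as points of low density \citep{steinwart2005}. Call a sequence of scores \emph{consistent} for \(f\) if, for fresh independent draws \(X,Y\) from \(f\), the probability that \(f(Y)<f(X)\) while \(Y\) scores no higher than \(X\) tends to zero. LOF deliberately ignores density differences between clusters. The following failures occur with a single cluster.

\begin{corollary}[One cluster]
\label{cor:examples}
Consider sequences \(k=o(n)\).
\begin{enumerate}
\item[(a)] LOF is consistent for a nondegenerate Gaussian law if and only if the covariance is a multiple of the identity and \(k/n^{4/(d+4)}\to\infty\).
\item[(b)] For every \(\epsilon\in(0,1)\) there is a smooth positive density \(f\) on a unit cube, nonincreasing in the distance from its center, with the following properties. For \(X\sim f\) and \(Y\) uniform on the cube, \(\Pr(f(Y)<f(X))\ge1-\epsilon\). Nevertheless \(\limsup\E\,\AUC_n\le\tfrac12+\epsilon\) for every such sequence \(k\), and \(\limsup\E\,\AUC_n\le\epsilon\) if \(k/n^{4/(d+4)}\to\infty\).
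\end{enumerate}
\end{corollary}

\begin{proof}
If \(\tau_n\) has a finite limit point \(\tau\), then \(p_\tau<1\) everywhere and consistency fails. Suppose \(\tau_n\to\infty\). For the law \(\mathcal N(0,\Sigma)\), the function \(\Lambda\) is a positive multiple of
\[
 \exp\bigl(x^\top\Sigma^{-1}x/d\bigr)\bigl((2+1/d)|\Sigma^{-1}x|^2-\tr\Sigma^{-1}\bigr).
\]
In the isotropic case we may take \(\Sigma=I\). The derivative with respect to \(w=|x|^2\) is then \(e^{w/d}(1+1/d+(2+1/d)w/d)>0\), and \eqref{eq:pair} gives consistency. Otherwise \(|\Sigma^{-1}x|\) is not constant on a level ellipsoid of \(f\). Choose \(x,y\) on it with \(\Lambda(y)<\Lambda(x)\) and move \(y\) slightly outward. This gives an open set of pairs with \(f(y)<f(x)\) and \(p_\infty(x,y)=0\), proving (a).

For (b), center the cube at zero and choose \(\delta'<\tfrac14\) with \(v_d(2\delta')^d\le\epsilon/3\). For \(\delta<\delta'\), let \(g\) be smooth, radially nonincreasing, at most \(2\delta^{-d}\), equal to \(|x|^{-d}\) on the annulus \(\delta\le|x|\le\delta'\), and zero for \(|x|\ge2\delta'\). Its integral over the annulus is \(dv_d\log(\delta'/\delta)\), and the remaining integral is at most \((2+2^d)v_d\). Take \(\delta\) so small that the annulus carries a fraction at least \(1-\epsilon/3\) of the total. Put \(f=\epsilon/3+(1-\epsilon/3)g/\!\int g\) on the cube.

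With probability at least \(1-\epsilon\), the point \(X\) lies in the annulus and \(|Y|>2\delta'\). On this event \(f(Y)<f(X)\). Since \(\Delta|x|^{-d}=2d|x|^{-d-2}>0\), we also have \(\Lambda(Y)=0<\Lambda(X)\). Thus \(p_\tau(X,Y)\le\tfrac12\) there for every \(\tau\), and \(p_\infty(X,Y)=0\). Apply \eqref{eq:pair} along subsequences on which \(\tau_n\) converges.
\end{proof}

\subsection{Other dilation-invariant scores}

A \emph{dilation-invariant score of order \(m\)} is a Borel function of the displacements \(V_1,\ldots,V_m\) from a held-out query to its \(m\) nearest observations, listed by length, that is unchanged when all displacements are multiplied by the same positive number. The function may depend on \(n\). In the setting of Theorem~\ref{thm:expansion}, \eqref{eq:local} shows that LOF agrees with such a score of order \(8^dk\) with probability tending to one.

\begin{theorem}
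\label{thm:barrier}
Suppose that \(P\)-almost every point is regular. If \(m=o(n^{2/(d+2)})\), the AUC of every sequence of dilation-invariant scores of order \(m\) tends to \(\tfrac12\) in probability. If \(m/n^{2/(d+2)}\to\infty\) and \(m/n\to0\), the score \(|\sum_jV_j|/\sum_j|V_j|\) is consistent for every isotropic Gaussian law.
\end{theorem}

\begin{proof}
Let \(u\) be the distance from a regular \(x\) to its \((m+1)\)st nearest observation. Since \(P(B(x,u))\) has the \(\mathrm{Beta}(m+1,n-m)\) law, \(u^d=O_P(m/n)\). Given \(u\), the vectors \(V_j/u\) in random order are iid on the unit ball with density proportional to \(f(x+ut)\). This density is \(K(t)(1+u\,a\cdot t+O(u^2))\), where \(a=\nabla f(x)/f(x)\), so its Kullback--Leibler divergence from \(K\) is \(O(u^2)\). By Pinsker's inequality, the \(m\) vectors are within \(O(\sqrt m\,u)\) in total variation of a uniform sample. This is \(o_P(1)\) in the first regime. For four distinct queries the balls are disjoint with probability tending to one, and their contents are then conditionally independent given the radii. The four scores are thus within \(o(1)\) in total variation of iid variables. As in Theorem~\ref{thm:rank}, the first two moments of the AUC tend to \(\tfrac12\) and \(\tfrac14\).

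In the second regime, \(u=(m/(nv_df(x)))^{1/d}(1+o_P(1))\) and \(m^{-1/2}=o_P(u)\). The average of the \(V_j/u\) is \(ua/(d+2)+o_P(u)\), and their average length tends to \(d/(d+1)\). The score multiplied by \((n/m)^{1/d}\) therefore converges in probability to a positive multiple of \(|\nabla f(x)|/f(x)^{1+1/d}\). For an isotropic Gaussian law this increases strictly with the distance from the mean.
\end{proof}

The second score is a normalized form of the mean shift of \citet{fukunaga1975}. For neighborhood sizes between \(n^{2/(d+2)}\) and \(n^{4/(d+4)}\), the shape of the neighborhood carries ranking information that LOF does not use.

\section{The largest training score}
\label{sec:max}

An AUC of \(\tfrac12\) leaves open the possibility that the very largest score identifies an unusual observation. In this section \(k\) is fixed, and \(f\) is positive and \(C^1\) on \(\R^d\), with
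\begin{equation}
 f(x)\le Ce^{-|x|/C},\qquad|\nabla\log f(x)|\le C(1+|x|)
 \label{eq:tails}
\end{equation}
for some \(C\). Every finite mixture of nondegenerate Gaussian laws qualifies.

\begin{theorem}
\label{thm:max}
Let \(M_n=\max_{i\le n}L(X_i;S_n)\), and let \(X_n^*\) be an observation attaining the maximum. Then \((n^{-1/(dk)}M_n,X_n^*)\) converges in law to an independent pair \((M,X^*)\), where \(X^*\) has density \(f\) and
\[
 \Pr(M\le w)=\exp\bigl(-\theta w^{-dk}\bigr),\qquad w>0.
\]
The constant \(\theta\in(0,\infty)\) depends only on \(d\) and \(k\), and is given by \eqref{eq:theta} below.
\end{theorem}

\subsection{Local effect of planting a tight cluster}

For distinct nonzero \(u_1,\ldots,u_k\in\R^d\), put \(u=(u_1,\ldots,u_k)\), \(u_0=0\) and \(U=\{u_0,\ldots,u_k\}\). With an empty maximum equal to zero, define
\[
 G_T(u)=\lim_{\epsilon\downarrow0}\ \epsilon\max_{s\in\Pi\cap B(0,T)}L(s;\Pi\cup\epsilon U),\qquad
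 G(u)=\sup_{T>0}G_T(u),
\]
and
\begin{equation}
 \lambda_T(w)=\frac1{(k+1)!}\int_{B(0,T)^k}\Pr(G_T(u)>w)\,du,\qquad
 \theta=\frac1{(k+1)!}\int_{\R^{dk}}\Pr(G(u)>1)\,du .
 \label{eq:theta}
\end{equation}

\begin{lemma}
\label{lem:plant}
The limit defining \(G_T(u)\) exists almost surely, and \(0<\theta<\infty\). The function \(\lambda_T\) is continuous on \((0,\infty)\), and \(\lambda_T(w)\uparrow\theta w^{-dk}\) as \(T\to\infty\).
\end{lemma}

\begin{proof}
For small \(\epsilon\), the neighbors of a planted point are the other \(k\) planted points. Hence \(\rho(\epsilon u_j)=\epsilon\rho_U(u_j)\), where \(\rho_U\) is computed in \(U\) alone. Almost surely each \(s\in\Pi\) has distinct distances to the other points of \(\Pi\cup\{0\}\) and distinct inner products \(s\cdot u_j\). For small \(\epsilon\) its neighbors therefore consist of a fixed set of Poisson points and the planted points with indices in a fixed set \(J(s)\). Its radius converges to a positive limit, and so \(\rho(s)\) converges to a limit \(\rho_0(s)\), which is positive by \eqref{eq:compare}. Poisson neighbors contribute a bounded amount to the score, so
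\[
 \epsilon L(s;\Pi\cup\epsilon U)\longrightarrow\frac{\rho_0(s)}{k}\sum_{j\in J(s)}\frac1{\rho_U(u_j)}.
\]
This proves existence and the homogeneity \(G_T(cu)=G_T(u)/c\) for \(c>0\).

The set \(J(s)\) is nonempty exactly when \(B(s,|s|)\) holds fewer than \(k\) other points of \(\Pi\). Let \(V\) be the largest norm of such a point, or zero if there is none. By the Mecke formula, the expected number of such points with norm above \(z\) is \(\int_{|s|>z}\Pr(\mathrm{Poisson}(v_d|s|^d)<k)\,ds\). Thus \(V\) has all moments and is positive with positive probability. For these points \eqref{eq:compare} gives \(\rho_0(s)\le2|s|\), and it also gives \(\rho_U(u_j)\ge\diam(U)/4\). Hence \(G(u)\le8V/\diam(U)\), and \(G(u)>0\) when \(V>0\). The upper bound gives \(\theta\le\E(v_d(8V)^d)^k<\infty\), and homogeneity gives \(\theta>0\).

For \(w>0\), each ray contains at most one \(u\) with \(G_T(u)=w\). Fubini's theorem gives continuity of \(\lambda_T\). Monotone convergence and the substitution \(u\mapsto u/w\) give its limit.
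\end{proof}

For \(d=k=1\) we have \(G(u)=V/|u|\) and \(\Pr(V\le z)=(1-e^{-2z}/2)^2\), so \(\theta=\E V=7/16\).

\subsection{Large scores come from tight clusters}

Put \(b_n=n^{1/(dk)}\). The \emph{anchor} of a set of \(k+1\) observations is its member \(y\) of smallest index. The set is a \emph{\(T\)-cluster} if \(|y|\le T\) and all its members lie within \(T\ell_n(y)/b_n\) of \(y\). An observation is \emph{adjacent} to the cluster if it is not a member and lies within \(T\ell_n(y)\) of \(y\). The \emph{mark} of the cluster is the largest adjacent score divided by \(b_n\), or zero if no observation is adjacent.

\begin{lemma}
\label{lem:localize}
Fix \(w>0\). The probability that some observation has score above \(wb_n\) and is adjacent to no \(T\)-cluster tends to zero when first \(n\to\infty\), in the upper limit, and then \(T\to\infty\).
\end{lemma}

\begin{proof}
If an observation \(x\) has score above \(wb_n\), then \eqref{eq:compare} gives a neighbor \(y\) with \(r(x)>wb_nr(y)/4\). Since \(r(x)\le|x-y|+r(y)\), for large \(n\) this pair satisfies
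\begin{equation}
 y\in N(x),\qquad r(y)<\frac{8|x-y|}{wb_n},\qquad x\notin N(y).
 \label{eq:witness}
\end{equation}
By \eqref{eq:tails}, we may choose \(D_n\asymp\log n\) so that all observations lie in \(B(0,D_n)\) with probability tending to one. We may also choose \(\delta_n\asymp1/\log n\) so that \(\tfrac12\le f(z')/f(z)\le2\) whenever \(|z|\le D_n\) and \(|z'-z|\le\delta_n\).

For a pair satisfying \eqref{eq:witness}, \(k\) further observations lie within \(8|x-y|/(wb_n)\) of \(y\), and fewer than \(k\) of the remaining \(n-k-2\) lie in \(B(x,|x-y|)\). For \(x,y\in B(0,D_n)\) the first radius is eventually below \(\delta_n\). For large \(n\), Markov's inequality applied to \(2^{-\mathrm{Bin}}\) gives \(\Pr(\mathrm{Bin}(n-k-2,p)<k)\le2^ke^{-np/4}\). Sum over the choices of indices and use \(b_n^{dk}=n\). The expected number of pairs satisfying \eqref{eq:witness} in a region of \(B(0,D_n)^2\) is at most a constant, depending on \(w\), times the integral over that region of
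\begin{equation}
 f(y)\,nf(x)\,\bigl(nf(y)|x-y|^d\bigr)^k\exp\bigl(-nP(B(x,|x-y|))/4\bigr).
 \label{eq:envelope}
\end{equation}

If \(|x-y|>\delta_n\), the ball \(B(x,|x-y|)\) contains \(B(x,\delta_n)\) and a ball of radius \(\delta_n/2\) passing through \(y\). Its probability is at least \(c\delta_n^d(f(x)+f(y))\). Maximizing over the values of \(nf(x)\) and \(nf(y)\) bounds \eqref{eq:envelope} by a constant times \(n^{-1}\delta_n^{-d(k+2)}D_n^{dk}\). The region has volume \(O(D_n^{2d})\), so these pairs contribute \(o(1)\).

If \(|x-y|\le\delta_n\), substitute \(x=y+\ell_n(y)s\). The integrand in \((y,s)\) is at most a constant times \(f(y)|s|^{dk}e^{-c|s|^d}\). The expected number of these pairs with \(|y|>A\) or \(|s|>A\) therefore vanishes as \(A\to\infty\), uniformly in large \(n\).

For every remaining pair, the set \(\{y\}\cup N(y)\) excludes \(x\) and has diameter at most \(16A\ell_n(y)/(wb_n)\). The ratio of the values of \(\ell_n\) at any two of its members tends to one uniformly. If \(T\ge2A+32A/w\) and \(n\) is large, this set is a \(T\)-cluster and \(x\) is adjacent to it.
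\end{proof}

\subsection{The limiting process of clusters}

Poisson limits for counts of very close points go back to \citet{silverman1978}. Here each cluster also carries a mark determined by the surrounding sample.

\begin{proof}[Proof of Theorem~\ref{thm:max}]
Fix \(T\) and consider the point process of pairs (anchor, mark) over all \(T\)-clusters. We compute its \(j\)th factorial moment measure. A connected union of overlapping clusters with \(m\ge k+2\) members has diameter \(O(n^{-1/d}/b_n)\). Since \(f\) is bounded, the expected number of such unions is \(O(nb_n^{-d(m-1)})=o(1)\), while a single cluster gives \(O(1)\). Disjoint index sets are independent, so the \(j\)-tuples containing an overlap contribute \(o(1)\).

For disjoint clusters, write the members of the \(i\)th as \(y_i+\ell_n(y_i)U^{(i)}/b_n\), with \(|y_i|\le T\) and \(u^{(i)}\in B(0,T)^k\). The number of choices of indices is asymptotic to \((n^{k+1}/(k+1)!)^j\). The Jacobian for each cluster is \((\ell_n(y_i)/b_n)^{dk}=n^{-k-1}f(y_i)^{-k}\). The expected number of tuples thus has a density in the variables \((y_i,u^{(i)})\) that converges uniformly to \(\prod_if(y_i)/(k+1)!\).

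Condition on such clusters with distinct anchors. The other \(n-j(k+1)\) observations are iid, and Lemma~\ref{lem:poisson} is unaffected by removing a fixed number of observations. It couples their rescaled windows to independent Poisson processes. By \eqref{eq:local}, the scores in \(B(0,T)\) are determined within radius \(8T+7R(0)\), where \(R(0)\) is computed before planting. This radius does not depend on the size of the cluster. Lemma~\ref{lem:plant} with \(\epsilon=1/b_n\) now shows that the marks converge jointly to independent copies of \(G_T(u^{(i)})\).

By dominated convergence, all factorial moment measures converge weakly to those of a finite Poisson process. Its intensity is the product of \(P\) restricted to \(B_T=B(0,T)\) and a measure with tail \(\lambda_T\). The method of moments gives convergence to this process. Its positive marks are distinct by continuity of \(\lambda_T\). For a box \(D\), the probability that the largest mark exceeds \(w\) and has its anchor in \(D\) therefore tends to
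\[
 \frac{P(D\cap B_T)}{P(B_T)}\Bigl(1-e^{-P(B_T)\lambda_T(w)}\Bigr).
\]

No mark exceeds \(M_n/b_n\). Outside the event of Lemma~\ref{lem:localize}, \(M_n>wb_n\) implies that \(X_n^*\) is adjacent to a cluster. That cluster has mark \(M_n/b_n\), and its anchor is within \(O(n^{-1/d})\) of \(X_n^*\). Letting \(T\to\infty\) gives
\[
 \Pr(M_n>wb_n,\ X_n^*\in D)\longrightarrow P(D)\bigl(1-e^{-\theta w^{-dk}}\bigr)
\]
for all \(w>0\) and all boxes \(D\), which is the claimed joint limit.
\end{proof}

\section{Discussion and limitations}

The results treat a fixed law, a fixed dimension and a deterministic \(k=o(n)\). They are compatible with the success of small \(k\) on isolated points, since scores outside the support diverge. The threshold also grows slowly in high dimension: at \(n=10^6\), the quantity \(n^{4/(d+4)}\) is \(10^4\) for \(d=2\) and about \(32\) for \(d=12\). Likewise the scale \(n^{1/(dk)}\) in Theorem~\ref{thm:max} is large at practical sample sizes only when \(dk\) is small. Above the threshold, our expansion does not order two queries with equal values of \(\Lambda\). Data-dependent choices of \(k\), neighborhoods proportional to \(n\), and averages of LOF over subsamples of a common pool are not covered.

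\end{document}
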